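\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{mathtools}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{\LARGE \bf A Storage-Free Proof of the Gain Bound for\\ Robust Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust recurrent neural networks (RNNs) are implicit state-space models whose weights satisfy a convex matrix inequality. Their main guarantee, due to Revay, Wang and Manchester, is that this inequality bounds the incremental $\ell_2$ gain. The existing proofs construct a storage function and pass through a dissipation inequality. In this paper, we prove the same bound, with the same constants, using neither. When the constraint is summed over the horizon, the state terms reduce to an initial term minus the squared distance between two vectors, and the theorem follows. The proof is self-contained and discards one nonnegative quantity for each of the three hypotheses. Examples show that none of these hypotheses can be omitted.
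\end{abstract}

\section{INTRODUCTION}

An RNN maps an input sequence to an output sequence, and a trained RNN is run on inputs that it has never seen. A useful guarantee must therefore compare arbitrary pairs of trajectories. The incremental $\ell_2$ gain \cite{Zames} does this, and it bounds the Lipschitz constant of the map uniformly in the length of the sequence.

Revay, Wang and Manchester \cite{RWM} introduced a convex set of RNNs for each $\gamma>0$. Their main theorem \cite[Thm.~1]{RWM} states that every member has incremental gain at most $\gamma$. They describe the activation by a quadratic constraint, as in \cite{Fazlyab}, and argue by dissipativity \cite{Willems}. The storage matrix is $E^\top P^{-1}E$, where $E$ is a model parameter and $P$ is the certificate. It is linked to the convex constraint by the bound
\begin{equation}\label{eq:old}
E+E^\top-P\preceq E^\top P^{-1}E
\end{equation}
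of \cite{OBG,TMM}. Recurrent equilibrium networks are handled in the same way \cite{REN}, and later model classes rely on that result or on similar dissipation inequalities \cite{R2DN,BiLip}.

The simplest alternative that we know is in a tutorial by the same authors \cite[Sec.~VI]{Tutorial}. There the state equation is added to a dissipation inequality with a multiplier, in the manner of \cite{OS}. This avoids \eqref{eq:old} but keeps the storage function, and a Schur complement is needed to connect it to the constraint of \cite{RWM}.

Working with whole signals instead of storage functions is the classical input-output method \cite{Zames,MR}. For implicit models, Tobenkin, Manchester and Megretski \cite[Sec.~IV]{TMM} use a whole-horizon relaxation to bound simulation error. We borrow this point of view, together with the completion of a square that underlies \eqref{eq:old}.

{\it Contributions:} We prove \cite[Thm.~1]{RWM} by completing one square over the whole horizon. The proof has no storage function, dissipation inequality, auxiliary matrix inequality or separate estimate of the terminal state. The same computation gives the finite-gain and contraction statements of \cite{RWM}. The earlier proofs are already short, and the saving is modest: it lies in the number of steps and auxiliary objects, not in a new inequality. Section~\ref{sec:compare} gives the exact comparison.

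\noindent{\it Notation.} We write $\N=\{0,1,\dots\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the induced matrix norm. For a sequence $x$, $\|x\|_T^2=\sum_{t=0}^T|x_t|^2$. A list of vectors in parentheses is stacked into one column. The relation $P\succ0$ means that $P$ is symmetric and positive definite, and $P^{1/2}$ is then its positive definite square root. The diagonal matrices with positive diagonal form the set $\mathbb{D}_+$.

\section{Problem Formulation}

Consider a discrete-time system with state $x_t\in\R^n$, input $u_t\in\R^m$ and output $y_t\in\R^p$. Take two solutions, with initial states $a,b$ and arbitrary inputs $u^a,u^b$. We write $\Delta$ for the difference of corresponding signals, so that $\Delta u=u^a-u^b$ and $\Delta x_0=a-b$.

\begin{definition}
The system has \emph{incremental $\ell_2$-gain bound} $\gamma$ if there is a function $d\ge0$, with $d(a,a)=0$, such that every pair of solutions satisfies
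\begin{equation}\label{eq:gain}
\|\Delta y\|_T^2\le\gamma^2\|\Delta u\|_T^2+d(a,b),\qquad T\in\N.
\end{equation}
\end{definition}

\begin{definition}
The system is \emph{contracting} if there are $k>0$ and $\alpha\in(0,1)$ such that $|\Delta x_t|^2\le k\alpha^t|a-b|^2$ for all $t$ whenever $\Delta u=0$.
\end{definition}

Our aim is to deduce these properties from the constraints of \cite{RWM} in as few steps as possible.

\section{Robust RNNs}

\subsection{Model Structure}

The model of \cite{RWM} is
\begin{equation}\label{eq:model}
\begin{aligned}
Ex_{t+1}&=Fx_t+B_1w_t+B_2u_t,\\
y_t&=C_1x_t+D_{11}w_t+D_{12}u_t,\\
\Lambda v_t&=C_2x_t+D_{22}u_t+b_v,\\
w_t&=\Phi(v_t).
\end{aligned}
\end{equation}
Here $v_t,w_t\in\R^q$, the matrix $E$ is invertible, and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_q)\in\mathbb{D}_+$. The parameter $\theta$ consists of all the matrices and the bias $b_v$.

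\subsection{Description of the Activation}

The map $\Phi$ applies a scalar function $\phi$ to each coordinate, and all difference quotients of $\phi$ lie in $[0,\beta]$. At each time we therefore have $\Delta w_{t,i}=\sigma_i\Delta v_{t,i}$ for some $\sigma_i\in[0,\beta]$. This gives the usual sector inequality
\begin{equation}\label{eq:sector}
\Delta w_t^\top\Lambda(\beta\Delta v_t-\Delta w_t)
=\sum_{i}\lambda_i\sigma_i(\beta-\sigma_i)\Delta v_{t,i}^2\ge0.
\end{equation}

\subsection{Gain Bounds for the Convex Parameterization}

For $\gamma>0$, the set $\Theta_\gamma$ consists of those $\theta$ for which some $P\succ0$ satisfies\footnote{In the arXiv version of \cite{RWM}, the blocks $D_{22}$ and $D_{22}^\top$ are interchanged. Since $D_{22}$ is $q\times m$, this is a misprint, and the proof given there uses the arrangement in \eqref{eq:lmi}. See Section~\ref{sec:misprint}.}
\begin{multline}\label{eq:lmi}
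\begin{bmatrix}
E+E^\top-P&-\beta C_2^\top&0\\
-\beta C_2&2\Lambda&-\beta D_{22}\\
0&-\beta D_{22}^\top&\gamma I
\end{bmatrix}\\
-\begin{bmatrix}F^\top\\B_1^\top\\B_2^\top\end{bmatrix}P^{-1}
\begin{bmatrix}F^\top\\B_1^\top\\B_2^\top\end{bmatrix}^{\!\top}
-\frac1\gamma
\begin{bmatrix}C_1^\top\\D_{11}^\top\\D_{12}^\top\end{bmatrix}
\begin{bmatrix}C_1^\top\\D_{11}^\top\\D_{12}^\top\end{bmatrix}^{\!\top}\succ0.
\end{multline}
Written out at a vector $(x,w,u)\ne0$, this reads
\begin{equation}\label{eq:scalar}
\gamma^{-1}|y|^2-\gamma|u|^2<N(x,w,u),
\end{equation}
where $N$ is the quadratic form
\begin{multline*}
N(x,w,u)=2x^\top Ex-x^\top Px-z^\top P^{-1}z\\
-2w^\top\Lambda(\beta v-w)
\end{multline*}
and $z,y,v$ are given by
\begin{gather*}
z=Fx+B_1w+B_2u,\qquad \Lambda v=C_2x+D_{22}u,\\
y=C_1x+D_{11}w+D_{12}u.
\end{gather*}

\begin{theorem}[{\cite[Thm.~1]{RWM}}]\label{thm:main}
Every model \eqref{eq:model} with $\theta\in\Theta_\gamma$ satisfies \eqref{eq:gain} with $d(a,b)=\gamma|P^{-1/2}E(a-b)|^2$.
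\end{theorem}

\begin{proof}
Fix two solutions and a horizon $T$. Put $r_t=P^{1/2}\Delta x_t$ and $s_t=P^{-1/2}E\Delta x_t$, and form the vectors
\[
r=(r_0,\dots,r_T,0),\qquad s=(s_0,\dots,s_T,s_{T+1}).
\]
By \eqref{eq:model}, at $(x,w,u)=(\Delta x_t,\Delta w_t,\Delta u_t)$ we have $(z,y,v)=(E\Delta x_{t+1},\Delta y_t,\Delta v_t)$. Hence \eqref{eq:sector} gives
\begin{equation}\label{eq:key}
\begin{aligned}
&\sum_{t=0}^TN(\Delta x_t,\Delta w_t,\Delta u_t)\\
&\qquad\le 2r^\top s-|r|^2-\bigl(|s|^2-|s_0|^2\bigr)\\
&\qquad=|s_0|^2-|r-s|^2\;\le\;|s_0|^2.
\end{aligned}
\end{equation}
By \eqref{eq:scalar}, the sum is at least $\gamma^{-1}\|\Delta y\|_T^2-\gamma\|\Delta u\|_T^2$. Multiplying by $\gamma$ gives \eqref{eq:gain}.
\end{proof}

\begin{remark}
The function $d$ is the one obtained in \cite{RWM}. Keeping the first block $|r_0-s_0|^2$ of the square reduces it to $\gamma(a-b)^\top(E+E^\top-P)(a-b)$, which is nonnegative by the first diagonal block of \eqref{eq:lmi}. This is the constant that the method of \cite{Tutorial} yields.
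\end{remark}

The constraint \eqref{eq:lmi} played no part in \eqref{eq:key}, which holds for every model \eqref{eq:model} and every $P\succ0$. It therefore applies to the second model set of \cite{RWM} as well. This set, $\Theta_*$, consists of those $\theta$ for which some $P\succ0$ satisfies
\[
\begin{bmatrix}
E+E^\top-P&-\beta C_2^\top\\-\beta C_2&2\Lambda
\end{bmatrix}
-\begin{bmatrix}F^\top\\B_1^\top\end{bmatrix}P^{-1}
\begin{bmatrix}F^\top\\B_1^\top\end{bmatrix}^{\!\top}\succ0.
\]
Equivalently, $N(x,w,0)$ is positive definite. Setting $u=0$ in \eqref{eq:scalar} shows that $\Theta_\gamma\subset\Theta_*$.

\begin{theorem}[{\cite[Thm.~2 and Rem.~1]{RWM}}]
Every model \eqref{eq:model} with $\theta\in\Theta_*$ has finite incremental $\ell_2$ gain and is contracting.
\end{theorem}

\begin{proof}
Write $\eta=(x,w)$ and
\[
N(\eta,u)=N(\eta,0)+2\eta^\top Ku+u^\top Ru.
\]
Choose $\varepsilon>0$ with $N(\eta,0)\ge2\varepsilon|\eta|^2$. Then $N(\eta,u)\ge\varepsilon|\eta|^2-c|u|^2$ for $c=\|K\|^2/\varepsilon+\|R\|$, and \eqref{eq:key} gives
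\begin{equation}\label{eq:state}
\varepsilon\|\Delta\eta\|_T^2\le c\|\Delta u\|_T^2+|P^{-1/2}E(a-b)|^2.
\end{equation}
Since $\Delta y_t$ is a fixed linear function of $(\Delta\eta_t,\Delta u_t)$, the gain is finite.

For contraction we use the standard passage from square summability to exponential decay (cf.\ \cite{Datko}). Let $\Delta u=0$ and $k=1+\|P^{-1/2}E\|^2/\varepsilon$. Applying \eqref{eq:state} from time $t$ onwards gives
\[
\tau_t:=\sum_{j\ge t}|\Delta x_j|^2\le k|\Delta x_t|^2.
\]
Thus $\tau_{t+1}=\tau_t-|\Delta x_t|^2\le(1-1/k)\tau_t$, and so
\[
|\Delta x_t|^2\le\tau_t\le k(1-1/k)^t|a-b|^2.\qedhere
\]
\end{proof}

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

The proofs in \cite{RWM} and \cite{Tutorial}, like ours, evaluate the constraint on the increments, apply \eqref{eq:sector}, and sum over time. Starting from \eqref{eq:lmi}, they need the following further steps.

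The proof in \cite{RWM}
\begin{enumerate}
\item introduces the storage $V_t=\Delta x_t^\top E^\top P^{-1}E\Delta x_t$;
\item invokes \eqref{eq:old}, which is proved elsewhere by completing a square;
\item deduces a one-step dissipation inequality, which telescopes;
\item discards the terminal storage by its sign.
\end{enumerate}

The argument in \cite{Tutorial}
\begin{enumerate}
\item needs a Schur complement to make $\Delta x_{t+1}$ a free variable (the tutorial takes the resulting form as its hypothesis);
\item splits that form into a difference of storages, with matrix $E+E^\top-P$ in our notation, and a multiple of the state equation;
\item deduces a one-step dissipation inequality, which telescopes;
\item discards the terminal storage, whose sign comes from a diagonal block of the constraint.
\end{enumerate}

In Theorem~\ref{thm:main}, either list is replaced by a shift of index and the identity $2r^\top s-|r|^2-|s|^2=-|r-s|^2$.

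The quantities discarded are, in total, the same as in \cite{RWM}. The first $T+1$ blocks of $|r-s|^2$ are the slacks in \eqref{eq:old} at times $0,\dots,T$, and the last block is $V_{T+1}$. Our proof is in this sense a streamlining of the original. Padding $r$ with a zero turns two separate estimates into one square, and the storage function that linked them is no longer needed.

\section{Examples}

\subsection{Necessity of the Three Hypotheses}

The proof of Theorem~\ref{thm:main} is a chain of three inequalities. They come from \eqref{eq:lmi}, from the slope restriction, and from $P\succ0$. Any proof must use all three, as the following scalar models show. In each, $\beta=\gamma=E=\Lambda=1$, and unlisted parameters are zero.

\emph{Without \eqref{eq:lmi}.} Take $P=1$, $\phi=0$ and $D_{12}=2$. Then $y=2u$, so the gain is $2$.

\emph{Without the slope restriction.} Take $P=1$ and $D_{11}=D_{22}=1/2$. The quadratic form of \eqref{eq:lmi} is $x^2+\frac74w^2-wu+u^2$, which is positive definite. With $\phi(v)=8v$ we again get $y=2u$.

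\emph{Without $P\succ0$.} Take $P=-1$, $\phi=0$, $F=2$ and $B_2=C_1=1$. The form is $2x^2+2w^2+u^2+(2x+u)^2$, which is positive definite. The model $x_{t+1}=2x_t+u_t$, $y_t=x_t$ has no finite gain.

\subsection{Placement of $D_{22}$}\label{sec:misprint}

When $m=q$, the matrix in \eqref{eq:lmi} still makes sense with $D_{22}$ and $D_{22}^\top$ interchanged, but it does not then bound the gain. Take $n=p=1$, $m=q=2$, $\beta=\gamma=E=P=1$, $\phi(v)=v$ and
\[
\Lambda=\begin{bmatrix}1&0\\0&3\end{bmatrix},\quad
D_{22}=\begin{bmatrix}0&2\\0&0\end{bmatrix},\quad
D_{11}=\begin{bmatrix}1&0\end{bmatrix},
\]
with all other parameters zero. With subscripts denoting coordinates, the interchanged form is
\[
x^2+w_1^2+6w_2^2-4w_2u_1+u_1^2+u_2^2.
\]
It is positive definite, yet $y=2u_2$. The correction made in \eqref{eq:lmi} is therefore necessary.

\end{document}
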